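\documentclass[conference, a4paper]{IEEEtran}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of Soft Covering\\ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For a memoryless channel on finite alphabets, Cuff proved that an i.i.d.\ random codebook with rate above the mutual information approximates the output distribution exponentially well in total variation, except with doubly exponentially small probability. We derive this theorem from a single exponential moment, with the same exponents, better constants, and no alphabet-size factor. Total variation is determined by the outputs that receive too little probability, and the lower tail of a nonnegative sum can be bounded without truncation. The proof therefore needs no typical set, no separate expected value analysis, and no concentration theorem. The same estimate, combined with the Berry--Esseen theorem, gives Cuff's second-order rate.
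\end{abstract}

\section{Soft Covering}

The soft-covering lemma goes back to Wyner's study of common information \cite[Theorem~6.3]{wyner}. Suppose that an input distribution $Q_X$ and a channel $Q_{Y|X}$, both on finite alphabets, produce the output distribution $Q_Y$. Write $Q_{X^n}$, $Q_{Y^n|X^n}$, and $Q_{Y^n}$ for their $n$-fold products. Draw $2^{nR}$ codewords independently from $Q_{X^n}$, and send a uniformly chosen one through the channel. If $R > I(X;Y)$, the output is nearly distributed as $Q_{Y^n}$ for large $n$, on average over the codebook. Cuff \cite{cuff16} showed much more: the chance of drawing a codebook whose error fails to be exponentially small is doubly exponentially small in $n$.

Our proof of his theorem starts from a choice of how to measure the error. A codebook gives some output sequences a surplus of probability and leaves others with a deficit. The total surplus and the total deficit both equal the total variation, but they are not equally easy to bound.

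At a fixed output, the ratio of induced to desired probability is an average of independent likelihood ratios, each nonnegative with mean one. A single codeword can contribute an exponentially large term. For this reason, analyses of the surplus or of the absolute error usually remove the large terms and account for them separately. In the other direction, no term can fall more than one below its mean, and large terms only reduce the deficit. The deficit can thus be controlled by the Laplace transform of the likelihood ratio as it stands.

\section{Literature}

Soft covering was developed into the theory of resolvability in \cite{han-verdu}. The expected total variation is bounded in \cite{hayashi06,cuff13,yassaee} by truncating the likelihood ratio and estimating a variance. Other proofs use the method of types \cite{yagli-cuff}, Poisson matching \cite{li-anantharam}, or interpolation of norms \cite{cheng-gao}. The exact exponent of the expectation was found in \cite{yagli-cuff}, and the second-order rate in \cite{watanabe-hayashi}.

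We know of two earlier routes to high probability statements. The first is that of \cite{cuff16}, which has an antecedent in \cite{ahlswede-winter} and relative entropy versions in \cite{cuff15,goldfeld}. It divides the induced distribution into typical and atypical parts, bounds the mean of the atypical part, applies a Chernoff bound to each part, and takes a union bound over outputs. Frey, Bjelakovi\'c, and Sta\'nczak \cite{frey} extend first- and second-order results of this kind to continuous alphabets.

The second route, the shortest earlier one known to us, combines an expected value bound with McDiarmid's inequality; see \cite[Theorem~31]{liu-cuff-verdu}, \cite[Lemma~2]{tahmasbi-bloch}, and \cite[Lemma~1]{yagli-cuff}. Written out in full, it consists of a proof of soft covering in expectation, followed by a martingale argument and Hoeffding's lemma.

The proof below replaces both stages with one calculation, which uses a scalar inequality for $e^{-u}$, independence, and the inequalities of Jensen and Markov. It proves both theorems of \cite{cuff16} in full. It does not reproduce the concentration around the mean supplied by McDiarmid's inequality, which can give smaller failure probabilities than those theorems assert.

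The tools are known. Bounding the lower tail of a nonnegative sum through a quadratic bound on $e^{-u}$ is a classical method, for which see Maurer \cite{maurer}. Using Jensen's inequality instead of a union bound over outputs is also standard, and we recall it from the treatment of the typical part in \cite{frey}. Concentration of weighted sums is used for the related mutual covering problem in \cite{liu-yassaee-verdu}. What we have not found in earlier work is the application of the lower-tail method to the untruncated deficit, which is what removes the decomposition.

\section{Main Results}

Throughout, $X$ and $Y$ have joint distribution $Q_{X,Y} = Q_X Q_{Y|X}$ and finite supports ${\cal X}$ and ${\cal Y}$, and $\log$ has base two. The random codebook ${\cal C} = \{x^n(m)\}_{m=1}^M$ consists of $M = \lceil 2^{nR} \rceil$ independent draws from $Q_{X^n}$.\footnote{The proofs of the theorems use only $M \geq 2^{nR}$. Rounding down instead at most halves the exponent $Mst$ in \eqref{key}, which leaves \eqref{asymptotic}, \eqref{original}, and Theorem~\ref{theorem second order} intact.} Its induced distribution and its error are
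\begin{align}
    P_{Y^n|{\cal C}} &= \frac{1}{M} \sum_{m=1}^M Q_{Y^n|X^n=x^n(m)}, \\
    \Delta_{\cal C} &= \| P_{Y^n|{\cal C}} - Q_{Y^n} \|_{TV},
\end{align}
where total variation is half the $\ell_1$ distance. We write $\mathbb{P}$ and $\mathbb{E}$ for probability and expectation over the codebook, and $\mathbb{P}_Q$ and $\mathbb{E}_Q$ for those over $(X^n,Y^n) \sim Q_{X^n} Q_{Y^n|X^n}$.

Define the likelihood ratio
\begin{equation}
    L(x^n,y^n) = \frac{Q_{Y^n|X^n}(y^n|x^n)}{Q_{Y^n}(y^n)},
\end{equation}
and abbreviate $L(X^n,Y^n)$ to $L$. Under $\mathbb{P}_Q$, the variable $\log L$ is a sum of $n$ independent copies of the information density $\imath = \log \frac{Q_{Y|X}(Y|X)}{Q_Y(Y)}$. The mean of $\imath$ is $I(X;Y)$, and we call its variance $V$. For $\alpha > 1$, the R\'enyi divergence of $Q_{X,Y}$ from $Q_X Q_Y$ is $d_\alpha = \frac{1}{\alpha-1} \log \mathbb{E}_Q \, 2^{(\alpha-1)\imath}$, so that
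\begin{equation}
    \mathbb{E}_Q \, L^{\alpha-1} = 2^{n(\alpha-1) d_\alpha}. \label{renyi}
\end{equation}

\begin{theorem}[Exponential convergence]
\label{theorem exponential}
    Let ${\cal X}$ and ${\cal Y}$ be finite, let $R > I(X;Y)$ and $0 < \delta < R - I(X;Y)$, and put
    \begin{equation}
        \gamma_\delta = \sup_{\alpha > 1} \frac{\alpha-1}{2\alpha-1} (R - \delta - d_\alpha).
    \end{equation}
    Then $\gamma_\delta > 0$, and every $n \in \mathbb{N}$ satisfies
    \begin{equation}
        \mathbb{P} \left( \Delta_{\cal C} > 2 \cdot 2^{-n\gamma_\delta} \right) \leq 2 e^{-2^{n\delta}}. \label{precise}
    \end{equation}
    In particular, for some $\gamma_1, \gamma_2 > 0$ and all large $n$,
    \begin{equation}
        \mathbb{P} \left( \Delta_{\cal C} > e^{-\gamma_1 n} \right) \leq e^{-e^{\gamma_2 n}}. \label{asymptotic}
    \end{equation}
\end{theorem}

Theorem~1 of \cite{cuff16} consists of \eqref{asymptotic} and the bound
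\begin{equation}
    \mathbb{P} \left( \Delta_{\cal C} > 3 \cdot 2^{-n\gamma_\delta} \right) \leq \left( 1 + |{\cal Y}|^n \right) e^{-\frac{1}{3} 2^{n\delta}}, \label{original}
\end{equation}
which is immediate from \eqref{precise}.

\begin{theorem}[Second-order rate]
\label{theorem second order}
    Let ${\cal X}$ and ${\cal Y}$ be finite, and fix $\varepsilon \in (0,1)$, $c > 1$, and $d < c-1$. At block-length $n$, use the rate
    \begin{equation}
        R_n = I(X;Y) + \sqrt{\frac{V}{n}} \, {\cal Q}^{-1}(\varepsilon) + c \frac{\log n}{n},
    \end{equation}
    where ${\cal Q}$ is the standard normal tail function. Then all large $n$ satisfy
    \begin{equation}
        \mathbb{P} \left( \Delta_{\cal C} > \varepsilon \right) \leq e^{-n^d}.
    \end{equation}
\end{theorem}

Theorem~2 of \cite{cuff16} is the case $c > 2$. The range $c > 1$ also appears in \cite[Theorem~3]{frey}.

\begin{proof}[Proof of Theorem~\ref{theorem exponential}]
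    We first show that for all $s, t > 0$,
    \begin{equation}
        \mathbb{P} \big( \Delta_{\cal C} > \mathbb{E}_Q \min\{1, sL\} + t \big) \leq 2 e^{-Mst}. \label{key}
    \end{equation}
    The starting point is
    \begin{equation}
        e^{-u} \leq 1 - u + u \min\{1,u\}, \qquad u \geq 0. \label{scalar}
    \end{equation}
    For $u \leq 1$ this follows from $e^{-u} \leq 1 - u + u^2/2$, and for $u \geq 1$ the right side equals one.

    Fix $y \in {\cal Y}^n$. The ratio $D(y) = P_{Y^n|{\cal C}}(y) / Q_{Y^n}(y)$ is the average of $M$ independent copies of $Z = L(x^n(1), y)$, where $Z \geq 0$ and $\mathbb{E} Z = 1$. Put $b(y) = \mathbb{E} [ Z \min\{1, sZ\} ]$. By \eqref{scalar},
    \begin{equation}
        \mathbb{E} \, e^{-sZ} \leq 1 - s + s \, b(y) \leq e^{-s(1 - b(y))}.
    \end{equation}
    By independence, $G(y) = Ms \big( 1 - b(y) - D(y) \big)$ therefore satisfies $\mathbb{E} \, e^{G(y)} \leq 1$.

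    Now write the total variation as the total deficit. With $[z]_+ = \max\{z,0\}$, and since $b \geq 0$,
    \begin{align}
        \Delta_{\cal C} &= \sum_y Q_{Y^n}(y) \, [1 - D(y)]_+ \nonumber \\
        &\leq \sum_y Q_{Y^n}(y) \left( b(y) + \frac{[G(y)]_+}{Ms} \right) \label{deficit} \\
        &= \mathbb{E}_Q \min\{1, sL\} + \frac{T}{Ms}, \label{averaged}
    \end{align}
    where $T = \sum_y Q_{Y^n}(y) [G(y)]_+$. The last step holds because $Q_{X^n} Q_{Y^n} L$ is the joint distribution of $(X^n,Y^n)$. Jensen's inequality and $e^{[z]_+} \leq 1 + e^z$ give
    \begin{equation}
        \mathbb{E} \, e^T \leq \sum_y Q_{Y^n}(y) \left( 1 + \mathbb{E} \, e^{G(y)} \right) \leq 2. \label{moment}
    \end{equation}
    Thus $\mathbb{P}(T > Mst) \leq 2e^{-Mst}$ by Markov's inequality, which proves \eqref{key}.

    It remains to choose $s$ and $t$. Given $\alpha > 1$, set
    \begin{equation}
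        \gamma = \frac{\alpha-1}{2\alpha-1} (R - \delta - d_\alpha),
    \end{equation}
    and take $t = 2^{-n\gamma}$ and $s = 2^{-n(R - \delta - \gamma)}$, so that $Mst \geq 2^{n\delta}$. From $\min\{1,u\} \leq u^{(\alpha-1)/\alpha}$, Jensen's inequality, and \eqref{renyi},
    \begin{align}
        \mathbb{E}_Q \min\{1, sL\} &\leq \left( \mathbb{E}_Q (sL)^{\alpha-1} \right)^{1/\alpha} \nonumber \\
        &= 2^{-n \frac{\alpha-1}{\alpha} (R - \delta - d_\alpha - \gamma)} = 2^{-n\gamma}.
    \end{align}
    Hence \eqref{key} gives $\mathbb{P}(\Delta_{\cal C} > 2 \cdot 2^{-n\gamma}) \leq 2e^{-2^{n\delta}}$. Along a sequence of orders $\alpha$ with $\gamma \uparrow \gamma_\delta$, these events increase to the event in \eqref{precise}, so \eqref{precise} holds.

    Finally, $d_\alpha \to I(X;Y)$ as $\alpha \downarrow 1$ because the alphabets are finite, and so $\gamma_\delta > 0$. Any positive $\gamma_1 < \gamma_\delta \ln 2$ and $\gamma_2 < \delta \ln 2$ then satisfy \eqref{asymptotic}.
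\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem second order}]
    We apply \eqref{key}, whose proof placed no condition on the rate. Increasing $d$ strengthens the claim, so assume $d > 0$. Pick $r \in (0, c-d-1)$ and set
    \begin{equation}
        \theta = n I(X;Y) + \sqrt{nV} \, {\cal Q}^{-1}(\varepsilon) + r \log n.
    \end{equation}
    Take $t = 1/\sqrt{n}$ and $s = 2^{-\theta}/\sqrt{n}$. Then $Mst \geq n^{c-r-1}$, and $sL \leq 1/\sqrt{n}$ whenever $\log L \leq \theta$. So \eqref{key} gives
    \begin{equation}
        \mathbb{P} \left( \Delta_{\cal C} > \mathbb{P}_Q(\log L > \theta) + \tfrac{2}{\sqrt{n}} \right) \leq 2 e^{-n^{c-r-1}}.
    \end{equation}
    Since $c-r-1 > d > 0$, the right side is eventually at most $e^{-n^d}$. It suffices to show that $\mathbb{P}_Q(\log L > \theta) + 2/\sqrt{n} \leq \varepsilon$ for large $n$.

    If $V = 0$, then $\log L = nI(X;Y) \leq \theta$ almost surely, and we are done. Otherwise, let $\rho = \mathbb{E}_Q |\imath - I(X;Y)|^3$, which is finite. The Berry--Esseen theorem \cite[Section~XVI.5]{feller} says that a standardized sum of $n$ i.i.d.\ variables, each with variance $V > 0$ and third absolute central moment $\rho$, has a distribution function uniformly within $3\rho/(V^{3/2}\sqrt{n})$ of the standard normal one. Therefore
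    \begin{equation*}
        \mathbb{P}_Q(\log L > \theta) \leq {\cal Q} \left( {\cal Q}^{-1}(\varepsilon) + \frac{r \log n}{\sqrt{nV}} \right) + \frac{3\rho}{V^{3/2}\sqrt{n}}.
    \end{equation*}
    The derivative of ${\cal Q}$ at ${\cal Q}^{-1}(\varepsilon)$ is negative, so the first term is at most $\varepsilon - \kappa (\log n)/\sqrt{n}$ for some $\kappa > 0$ and all large $n$. This margin eventually exceeds both terms of order $1/\sqrt{n}$.
\end{proof}

\section{Applications}

The security arguments of \cite{cuff15,goldfeld} require many codebooks to succeed at once, and \eqref{precise} can be used in the same way. Under the hypotheses of Theorem~\ref{theorem exponential}, give each of $K$ messages its own random codebook of rate $R$, and regard $Y^n$ as an eavesdropper's observation. Except with probability at most $2K e^{-2^{n\delta}}$, every two messages induce output distributions within $4 \cdot 2^{-n\gamma_\delta}$ of each other. This probability remains doubly exponentially small when $K$ grows exponentially.

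Soft covering in expectation, which the McDiarmid route takes as an input, is here a consequence. By \eqref{moment} and Jensen's inequality, $\mathbb{E} T \leq \ln 2$. Thus \eqref{averaged} gives, for every $s > 0$,
\begin{equation}
    \mathbb{E} \, \Delta_{\cal C} \leq \mathbb{E}_Q \min\{1, sL\} + \frac{\ln 2}{Ms}.
\end{equation}

The calculation also reaches the exponent of \cite{yagli-cuff} if $s$ is allowed to depend on the output, as Yassaee's truncation threshold does \cite{yassaee}. For $\alpha \in (1,2]$, Sibson's mutual information is
\begin{equation*}
    I_\alpha = \frac{\alpha}{\alpha-1} \log \sum_{y \in {\cal Y}} \Big( \sum_{x \in {\cal X}} Q_X(x) \, Q_{Y|X}(y|x)^\alpha \Big)^{1/\alpha}.
\end{equation*}
Let $\lambda = 2^{n\delta}$. For each $y \in {\cal Y}^n$, with $Z = L(x^n(1),y)$ as before, define $s(y) > 0$ by $s(y)^\alpha \, \mathbb{E} Z^\alpha = \lambda/M$, and use it in the definitions of $b(y)$ and $G(y)$. Both $\mathbb{E} \, e^{G(y)} \leq 1$ and \eqref{deficit} remain valid. Since $\min\{1,u\} \leq u^{\alpha-1}$, we have $b(y) \leq \lambda/(M s(y))$.

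Put $w = \sum_y Q_{Y^n}(y)/s(y)$, and let $T'$ be the average of $[G(y)]_+$ under the probability weights $Q_{Y^n}(y)/(w \, s(y))$. Then \eqref{deficit} gives $\Delta_{\cal C} \leq w(\lambda + T')/M$, and $\mathbb{E} \, e^{T'} \leq 2$ exactly as in \eqref{moment}. The sum defining $w$ factors over the $n$ coordinates, giving $w\lambda/M = (\lambda 2^{nI_\alpha}/M)^{(\alpha-1)/\alpha}$. Markov's inequality for the event $T' > \lambda$ now yields
\begin{equation}
    \mathbb{P} \left( \Delta_{\cal C} > 2 \cdot 2^{-n \frac{\alpha-1}{\alpha} (R - \delta - I_\alpha)} \right) \leq 2 e^{-2^{n\delta}}.
\end{equation}
When $R > I(X;Y) > 0$, optimizing over $\alpha \in (1,2]$ and letting $\delta \downarrow 0$ recovers the exponent that \cite[Theorem~1]{yagli-cuff} shows to be exact for $\mathbb{E} \, \Delta_{\cal C}$.

\end{document}
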